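\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\UN}{\mathcal N}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rise}[2]{#1^{\overline{#2}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vc}{vc}

\title{Matrix AM--GM up to a Constant Factor:\\
Weighted Paths and a Linear Dimension Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal coefficient $\C_{n,m}$ in the expected-norm matrix
arithmetic--geometric mean inequality up to an absolute constant, for every
number $n$ of matrices and every product length $m\le n$. For a complete pass
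the answer is $\C_{n,n}=\Theta(\sqrt n\,e^{-n})$, which closes a gap of
$e^{4\sqrt{n-1}}$ between Liu's recent bounds up to a constant factor. More
precisely, with $s=n-m+1$, we prove that
$\C_{n,m}=\frac{(n)_m}{n^m}\bigl(1+2/s+O(s^{-4/3})\bigr)$ uniformly for
$4\le m\le n$. We also locate the dimension $d$ at which exponential failure
begins. In every unitarily invariant norm, the extremal exponential rate
$e^{-n}$ is reached as soon as $d/n\to\infty$, and the failure is
subexponential if and only if $d/n\to0$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Multiply $m$ matrices chosen at random from a positive semidefinite family
$A_1,\ldots,A_n$, and take the operator norm of the product. Write $W_{n,m}$
for the expected value under sampling with replacement and $D_{n,m}$ for the
expected value under sampling without replacement. Nonnegative scalars satisfy
$W_{n,m}\ge D_{n,m}$, but matrices need not~\cite{desa}. We study the largest
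coefficient $\C_{n,m}$ such that $W_{n,m}\ge\C_{n,m}D_{n,m}$ holds in all
dimensions.

Let $p_{n,m}=n!/((n-m)!\,n^m)$ be the probability that sampling with
replacement repeats no index. Liu~\cite{liu} observed that
$\C_{n,m}\ge p_{n,m}$ and constructed projections in dimension $n\,n!$ showing
that $\C_{n,n}\le p_{n,n}e^{4\sqrt{n-1}}$. That work leaves open the subleading
asymptotics and the dependence on the product length, the dimension, and the
norm.

No family of projections can close the gap, because repeating a projection
consecutively does not change a product. Our first construction arranges
matrices along a path, as in~\cite{liu}, with two changes. The interior
matrices are chosen so that a product crossing one of them vanishes when that
factor is squared. They are also scaled down toward the middle of the path.
The first change removes the cheapest interior repetitions, and the second
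makes the total weight of the others summable.

The main result is that, for an absolute constant $K$ and all $4\le m\le n$,
\[
 1+\frac2s+\frac4{s\sqrt{s+1}}
 \ \le\ \frac{\C_{n,m}}{p_{n,m}}\ \le\
 1+\frac2s+\frac K{s^{4/3}},\qquad s=n-m+1
\]
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). Both of the earlier bounds are
thus improved, and
\[
 \log\C_{n,n}=-n+\tfrac12\log n+O(1).
\]
Our second result concerns $m=n$ in dimension $d$, under an arbitrary unitarily
invariant norm. The optimal coefficient is $e^{-n+o(n)}$ whenever
$d/n\to\infty$, and it is $e^{-o(n)}$ exactly when $d/n\to0$
(Corollary~\ref{cor:threshold}).

Sections~\ref{sec:related} and~\ref{sec:problem} give background and notation.
Section~\ref{sec:construction} builds the weighted path, and
Section~\ref{sec:bounds} proves the main result.
Sections~\ref{sec:linear} and~\ref{sec:critical} prove the two sides of the
dimension threshold.

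\section{Related work}
\label{sec:related}

Recht and R\'e~\cite{rr12} conjectured a matrix AM--GM inequality for the norm
of the averaged product, which was disproved by Lai and Lim~\cite{lailim} and
by De Sa~\cite{desa}. The version considered here, which averages the norms,
was proposed by Duchi~\cite{duchi}. Israel, Krahmer, and Ward~\cite{ikw}
proved it for $m\le3$, so $\C_{n,m}=1$ in that range. De Sa~\cite{desa}
refuted it at $n=m=6$ by taking direct sums over all relabelings of a family.

The closest work is Liu's~\cite{liu}, which contains the best previous bounds
on $\C_{n,n}$ known to us. We take from it the idea of allowing only neighbors
on a path to interact, and we use De Sa's direct sum. The cancellation of
squares and the nonuniform weights are the additional ingredients. Our
construction in linear dimension uses no direct sum over relabelings. It
combines a variant of the Fisher--Yates shuffle with Hadamard blocks like
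those of coined quantum walks.

The lower bound in sublinear dimension draws on three tools from other areas:
the volume argument of Reis and Rothvoss~\cite{reis} for random zonotopes, the
entropy theorem of Mendelson and Vershynin~\cite{mv}, and the soft local times
of Popov and Teixeira~\cite{pt}.

\section{Problem formulation and preliminaries}
\label{sec:problem}

\subsection{The two means and the optimal coefficients}

Matrices are real, and positive semidefinite matrices are symmetric. We write
$\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a
matrix, and $\norm\cdot_*$ for the trace norm. The letter $K$ denotes an
absolute constant that may change between occurrences. Put
$[n]=\{1,\ldots,n\}$, $(n)_m=n!/(n-m)!$, and
$\rise s\ell=s(s+1)\cdots(s+\ell-1)$.

For a \emph{word} $w=(i_1,\ldots,i_m)\in[n]^m$, let
$A_w=A_{i_1}\cdots A_{i_m}$. Define
\[
 W_{n,m}(A)=\frac1{n^m}\sum_{w\in[n]^m}\norm{A_w},\qquad
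 D_{n,m}(A)=\frac1{(n)_m}\sum_{\substack{w\in[n]^m\\ \text{labels distinct}}}\norm{A_w},
\]
and $R_{n,m}(A)=W_{n,m}(A)/D_{n,m}(A)$. Then $\C_{n,m}$ is the infimum of
$R_{n,m}(A)$ over positive semidefinite families of any dimension with
$D_{n,m}(A)>0$.

Given a unitarily invariant norm $\UN$ on $\R^{d\times d}$, let $\C_n(\UN)$ be
the corresponding infimum over $d\times d$ families, with $m=n$ and with $\UN$
in place of the operator norm. Rescaling $\UN$ does not change the ratio, so
we may assume that
\begin{equation}
 \norm X\le\UN(X)\le\norm X_*\le d\norm X.
 \label{eq:norms}
\end{equation}
Discarding repeated words and testing the identity family show that
$p_{n,n}\le\C_n(\UN)\le1$.

\subsection{Patterns and a Cauchy--Schwarz inequality}

The \emph{pattern} of a word is the partition $\pi$ of its positions into sets
carrying equal labels. The \emph{defect} of the word, or of its pattern, is
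$\ell=m-(\text{number of distinct labels})$. Throughout, $s=n-m+1$. A pattern
of defect $\ell$ is shared by $(n)_{m-\ell}=(n)_m/\rise s\ell$ words. If
$W_\pi(A)$ is the average of $\norm{A_w}$ over those words, then
\begin{equation}
 \frac{R_{n,m}(A)}{p_{n,m}}
 =\sum_\pi\frac1{\rise s{\ell(\pi)}}\,\frac{W_\pi(A)}{D_{n,m}(A)}.
 \label{eq:patterns}
\end{equation}
The pattern of defect zero contributes $1$. Reversing a word transposes its
product, so reversing a pattern does not change $W_\pi$.

We use the operator-norm case of the inequality of Bhatia and Davis~\cite{bd},
\begin{equation}
 \norm{UXV}^2\le\norm{U^\top UX}\,\norm{XVV^\top}.
 \label{eq:cs}
\end{equation}
It holds because the left side is the spectral radius of
$(U^\top UX)(XVV^\top)^\top$.

\section{From weighted paths to matrix products}
\label{sec:construction}

\subsection{Why projections are not enough}

Suppose that all $A_i$ are orthogonal projections and $m=n$. There are
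$\binom{n-1}\ell$ patterns of defect $\ell$ whose blocks are intervals. For
each of them, $W_\pi=D_{n,n-\ell}\ge D_{n,n}$. The term
$\ell=\lfloor\sqrt n\rfloor$ in~\eqref{eq:patterns} therefore gives
\[
 R_{n,n}(A)/p_{n,n}\ge\binom{n-1}\ell\frac1{\ell!}
 =\exp\bigl(2\sqrt n-O(\log n)\bigr).
\]
This count, made in~\cite{liu} for one family, thus applies to all
projections. To avoid it, we must suppress consecutive repetitions. The matrix
\[
 M=\begin{pmatrix}2&1&2\\1&2&-2\\2&-2&8\end{pmatrix}
\]
serves this purpose. Its eigenvalues are $0,3,9$, and
\begin{equation}
 M_{12}=1,\qquad (M^2)_{12}=0.
 \label{eq:cancel}
\end{equation}

\subsection{The weighted path}

Fix $4\le m\le n$ and set $q=s^{1/6}$. Define
\[
 \theta_1=1,\qquad \theta_k=q(s+k-2)^{-2/3}\quad(k\ge2),\qquad
 t_j=\theta_{\min(j,\,m+1-j)}\quad(j\in[m]).
\]
The sequence $(\theta_k)$ is nonincreasing, $\theta_2=q^{-3}$, and
\begin{equation}
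 \sum_{k\ge3}\theta_k^2\le q^2\int_s^\infty x^{-4/3}\,dx=3.
 \label{eq:squares}
\end{equation}
The exponent $2/3$ exceeds $1/2$, which makes the squares summable. It is also
less than $1$, so the factor $\rise s\ell$ in~\eqref{eq:patterns} will outweigh
the gain from omitting $\ell$ small matrices.

Take an orthonormal basis $e_1,\ldots,e_{m-1},f_3,\ldots,f_{m-2}$ of
$\R^{2m-5}$. With $u=e_1+e_2/q$ and $v=e_{m-1}+e_{m-2}/q$, put
\[
 T_1=e_1e_1^\top,\quad T_2=q^{-2}uu^\top,\quad
 T_{m-1}=q^{-2}vv^\top,\quad T_m=e_{m-1}e_{m-1}^\top.
\]
For $3\le j\le m-2$, let $T_j$ act as $t_jM$ on the ordered coordinates
$(e_{j-1},e_j,f_j)$ and as zero elsewhere. All these matrices are positive
semidefinite. The isometry $e_j\mapsto e_{m-j}$, $f_j\mapsto-f_{m+1-j}$
exchanges $T_j$ and $T_{m+1-j}$. We call this symmetry \emph{reflection}.

Finally, put $T_j=0$ for $m<j\le n$ and define
\begin{equation}
 B_i=\bigoplus_{\sigma\in\mathfrak S_n}T_{\sigma(i)},\qquad i\in[n].
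 \label{eq:B}
\end{equation}
Write $\beta_j=\norm{T_j}$ and $\Pi=t_1\cdots t_m$. We have
$\beta_1=\beta_m=1$, $\beta_2=\beta_{m-1}\le2q^{-2}=2qt_2$, and $\beta_j=9t_j$
for $3\le j\le m-2$. By~\eqref{eq:squares},
\begin{equation}
 \max_j\beta_j\le9,\qquad \sum_j\beta_j^2\le2+8+81\cdot6=496.
 \label{eq:beta}
\end{equation}

\subsection{Rules for products}

Call a contiguous subword $\omega$ a \emph{crossing of $j$} if it begins and
ends with $j$, is preceded by $j-1$, and is followed by $j+1$. Its
\emph{value} is $c(\omega)=e_{j-1}^\top T_\omega e_j$.

\begin{lemma}[Product rules]
\label{lem:rules}
Let $w\in[m]^m$.
\begin{enumerate}
\item[(a)] If $T_w\ne0$, then consecutive labels of $w$ differ by at most one.
\item[(b)] For any collection of disjoint crossings in $w$, the norm
$\norm{T_w}$ is at most the product of their absolute values times the product
of $\beta_j$ over the remaining letters.
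\item[(c)] The crossing $(j)$ has value $t_j$. If $3\le j\le m-2$, the crossing
$(j,j)$ has value zero.
\item[(d)] $W_\pi(B)$ is the maximum of $\norm{T_w}$ over the words
$w\in[m]^m$ with pattern $\pi$. In particular, $D_{n,m}(B)=\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinate supports of $T_i$ and $T_j$ are disjoint when $|i-j|\ge2$, which
proves (a). The supports of $T_j$ and $T_{j+1}$ share only $e_j$, so
$e_je_j^\top$ may be inserted between these factors wherever they are adjacent.
Doing so on both sides of a crossing replaces $T_\omega$ by
$c(\omega)e_{j-1}e_j^\top$, which proves (b). Part (c) follows from the
definitions and~\eqref{eq:cancel}. For (d), the norm of a direct sum is the
largest block norm, and the relabelings of a word are exactly the words with
the same pattern. The only nonzero products of defect zero are
$T_1\cdots T_m=\Pi e_1e_{m-1}^\top$ and its transpose.
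\end{proof}

\section{An improved lower bound and its sharpness}
\label{sec:bounds}

Repetitions in the interior of a product can be made to vanish. Certain
repetitions at its ends cannot, and they strengthen the bound
$\C_{n,m}\ge p_{n,m}$.

\begin{theorem}[Improved universal lower bound]
\label{thm:lower}
For $4\le m\le n$,
\[
 \C_{n,m}\ge p_{n,m}\Bigl(1+\frac2s+\frac4{s\sqrt{s+1}}\Bigr).
\]
\end{theorem}

\begin{proof}
Fix a positive semidefinite family with $D=D_{n,m}>0$. Let $W_{12}$, $W_{13}$,
and $W_{123}$ be the averages for the patterns whose only nonsingleton block is
$\{1,2\}$, $\{1,3\}$, and $\{1,2,3\}$, respectively. Write a product with
distinct labels as $EFXGH$, where $E,F,G,H$ are single factors and $X$ is the
product of the other $m-4$. By~\eqref{eq:cs},
\[
 \norm{EFXGH}^2\le\norm{E^2FXG}\,\norm{FXGH^2}.
\]
Take square roots and average over the labels. The Cauchy--Schwarz inequality
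and reversal give $D\le W_{12}$.

Next put $Y=E^{1/2}FXGH^{1/2}$. Three more applications of~\eqref{eq:cs} give
\begin{align*}
 \norm{EFXGH}^2&=\norm{E^{1/2}YH^{1/2}}^2\le\norm{EY}\,\norm{YH},\\
 \norm{EY}^2&=\norm{E^{3/2}(FX)(GH^{1/2})}^2\le\norm{E^3FX}\,\norm{FXGHG},\\
 \norm{YH}^2&=\norm{(E^{1/2}F)(XG)H^{3/2}}^2\le\norm{FEFXG}\,\norm{XGH^3}.
\end{align*}
Thus $\norm{EFXGH}$ is at most the geometric mean of the norms of four products
of length $m$. H\"older's inequality and reversal give $D^2\le W_{13}W_{123}$.

Since $m\ge4$, the three patterns and their reversals are six different
patterns. Hence~\eqref{eq:patterns} yields
\[
 \frac{R_{n,m}}{p_{n,m}}\ge
 1+\frac2s+\frac{2W_{13}}{sD}+\frac{2W_{123}}{s(s+1)D}.
\]
Apply the scalar AM--GM inequality to the last two terms.
\end{proof}

\subsection{Counting words by defect}

We now bound the terms of~\eqref{eq:patterns} for the family~\eqref{eq:B}.

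\begin{lemma}[Defect one]
\label{lem:one}
$\sum_{\ell(\pi)=1}W_\pi(B)\le(2+205q^{-2})\Pi$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:rules}(a), a word of defect one with $T_w\ne0$ uses the labels
$1,\ldots,m-1$ or the labels $2,\ldots,m$. Up to reflection and reversal, it is
the word $(1,\ldots,m-1)$ with one extra letter, which either doubles a label or
is attached at one end. By Lemma~\ref{lem:rules}(b) and~(c), doubling a label
$3\le j\le m-2$ gives zero. With $Y=T_1\cdots T_{m-1}=\Pi e_1v^\top$, the
remaining products are
\[
 T_1Y=Y,\qquad T_2Y,\qquad T_1T_2^2T_3\cdots T_{m-1}=\beta_2Y,\qquad
 YT_{m-2},\qquad YT_{m-1}.
\]
The first has norm $\Pi\sqrt{1+q^{-2}}$. Its images under reflection and
reversal have only two patterns, so by Lemma~\ref{lem:rules}(d) they contribute
at most $(2+q^{-2})\Pi$. The other four products give sixteen words. Each has
norm at most $9\sqrt2\,q^{-2}\Pi$, since
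$\beta_2,\beta_{m-2},\beta_{m-1}\le9q^{-2}$. Finally, $1+144\sqrt2<205$.
\end{proof}

\begin{lemma}[Higher defects]
\label{lem:higher}
For $2\le\ell\le m-1$, let $S_\ell$ be the sum of $\norm{T_w}$ over the words
$w\in[m]^m$ of defect $\ell$. Then
\[
 S_\ell\le K(\ell+1)\,108^\ell\,\frac{q\,\Pi}{\theta_1\cdots\theta_\ell}.
\]
\end{lemma}

\begin{proof}
The labels of a word with $T_w\ne0$ form an interval
$\Lambda=\{a,\ldots,b\}$ of size $m-\ell$, and there are $\ell+1$ such
intervals. Fix one. By reversal, at the cost of a factor $2$, assume that the
first occurrence of $a$ is no later than the last occurrence of $b$. Let
$\tau_a$ be the position of that first occurrence. For $a<j\le b$, let $\tau_j$
be the first position after $\tau_a$ carrying $j$. These positions increase
with $j$, and the letter just before $\tau_j$ is $j-1$. Put
\[
 J=\{j:a<j<b,\ 3\le j\le m-2\},\qquad \nu=|\Lambda\cap\{2,m-1\}|.
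\]
The set $J$ is an interval, and $\Lambda\setminus J\subseteq\{a,b,2,m-1\}$.

\emph{The crossings.} For $j\in J$, the positions
$\tau_j,\ldots,\tau_{j+1}-1$ form a crossing $\omega_j$ of $j$ whose labels are
at most $j$. Denote its length by $1+r_j$. Its value is $t_j$ if $r_j=0$ and
zero if $r_j=1$. If $r_j=r\ge2$, there are at most $3^r$ possibilities for
$\omega_j$. Each begins and ends with $j$ and has second letter $j-1$ or $j$.
Using $\beta_j=9t_j$, the sum of their absolute values is at most
\[
 3^r\,9^{r-2}\beta_j^2(\beta_{j-1}+\beta_j)=t_j\,\gamma_j\,27^r,
 \qquad \gamma_j:=\tfrac19\beta_j(\beta_{j-1}+\beta_j).
\]
By~\eqref{eq:beta}, $\sum_{j\in J}\gamma_j\le2\cdot496/9<120$.

\emph{The remaining letters.} There are $|\Lambda\setminus J|+r_0$ letters
outside the crossings, where $r_0=\ell-\sum_{j\in J}r_j$. They include the
positions $\tau_j$ for $j\in\Lambda\setminus J$. Hence $r_0\ge0$, and the
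product of their norms is at most
\[
 9^{r_0}\prod_{j\in\Lambda\setminus J}\beta_j
 \le9^{r_0+4}q^\nu\prod_{j\in\Lambda\setminus J}t_j.
\]
These letters can be chosen in at most $6^{r_0+4}$ ways. This is clear if $J$
is empty, because then $|\Lambda|\le4$. Otherwise they form a prefix and a
suffix. Their lengths can be chosen in at most $r_0+4\le2^{r_0+4}$ ways, and,
reading outward from the crossings, each letter has at most three choices.

\emph{Summation.} By Lemma~\ref{lem:rules}(b), the words under consideration
have total norm at most $54^4q^\nu\prod_{j\in\Lambda}t_j$ times the coefficient
of $x^\ell$ in
\[
 \frac1{1-54x}\prod_{j\in J}\Bigl(1+\gamma_j\frac{(27x)^2}{1-27x}\Bigr).
\]
This series has nonnegative coefficients, and its value at $x=1/108$ is
$2\prod_j(1+\gamma_j/12)\le2e^{10}$. The coefficient is therefore at most
$2e^{10}108^\ell$.

It remains to check that
$q^\nu\prod_{j\in\Lambda}t_j\le q\Pi/(\theta_1\cdots\theta_\ell)$.
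Since $(\theta_k)$ is nonincreasing,
\[
 \prod_{j\in[m]\setminus\Lambda}t_j
 \ge(\theta_1\cdots\theta_{a-1})(\theta_1\cdots\theta_{m-b})
 \ge\theta_1\cdots\theta_\ell,
\]
which settles the case $\nu\le1$. If $\nu=2$, then
$\Lambda=\{2,\ldots,m-1\}$ and $\ell=2$, and the claim reads
$q^2\Pi\le q^4\Pi$.
\end{proof}

\subsection{The optimal coefficient}

\begin{theorem}[Matching upper bound]
\label{thm:upper}
There is an absolute constant $K$ such that, for all $4\le m\le n$,
\[
 \C_{n,m}\le R_{n,m}(B)\le p_{n,m}\Bigl(1+\frac2s+\frac K{s^{4/3}}\Bigr).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:one}, the patterns of defect at most one contribute at most
$1+2/s+205s^{-4/3}$ to~\eqref{eq:patterns}. For $k\ge3$,
\[
 \theta_k(s+k-1)\ge q(s+k-2)^{1/3}\ge(k-1)^{1/3}.
\]
Consequently
$\theta_1\cdots\theta_\ell\,\rise s\ell\ge q^{-3}s^2((\ell-1)!)^{1/3}$ for
$\ell\ge2$. By Lemmas~\ref{lem:rules}(d) and~\ref{lem:higher}, the remaining
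patterns contribute at most
\[
 \sum_{\ell=2}^{m-1}\frac{S_\ell}{\Pi\,\rise s\ell}
 \le K\frac{q^4}{s^2}\sum_{\ell\ge2}\frac{(\ell+1)108^\ell}{((\ell-1)!)^{1/3}}.
\]
The last series converges, and $q^4/s^2=s^{-4/3}$.
\end{proof}

\begin{corollary}[Sharpness up to a constant]
\label{cor:optimal}
Uniformly over $1\le m\le n$, we have $\C_{n,m}=\Theta(p_{n,m})$. Moreover:
\begin{enumerate}
\item[(a)] For $n\ge4$,
\[
 (3+2\sqrt2)\frac{n!}{n^n}\le\C_{n,n}\le K\frac{n!}{n^n},
 \qquad\text{so}\qquad \C_{n,n}=\Theta(\sqrt n\,e^{-n}).
\]
\item[(b)] Along any sequence with $4\le m\le n$, we have
$\C_{n,m}/p_{n,m}\to1$ if and only if $n-m\to\infty$.
\item[(c)] For fixed $m\ge4$,
$\C_{n,m}=1+\bigl(2-\binom m2\bigr)/n+O_m(n^{-4/3})$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $m\le3$, we have $\C_{n,m}=1$ by~\cite{ikw}, and $p_{n,m}\ge2/9$. The other
claims follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}, Stirling's
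formula, and $p_{n,m}=1-\binom m2/n+O_m(n^{-2})$.
\end{proof}

For comparison with (c), the projections of~\cite{liu} have first-order
coefficient at least $2m-\binom m2$.

\section{Exponential failure in linear dimension}
\label{sec:linear}

The direct sum~\eqref{eq:B} has factorial dimension, and its analysis is
specific to the operator norm. We now reach the same exponential rate by
shuffling the labels in short blocks. The matrices implement a walk whose
forward moves have total weight $\sqrt k$, for a typically large $k$, while
staying and moving back have total weight $3$.

\begin{theorem}[Shuffling in blocks]
\label{thm:shuffle}
Let $b\ge2$, let $N\le n$ be a positive multiple of $b$, and put
$d_0=(N+1)\,b!$. For every $d\ge d_0$ and every unitarily invariant norm $\UN$
on $\R^{d\times d}$,
\[
 \C_n(\UN)\le d_0\,\frac{N!}{N^N}\,e^{9N/\sqrt b}.
\]
\end{theorem}

\begin{proof}
\emph{The matrices.} Regard each $\phi\in\mathfrak S_b$ as a list
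$(\phi(1),\ldots,\phi(b))$. Write a time $t\in[N]$ as $t=ab+j$ with $a\ge0$ and
$1\le j\le b$. If $j<b$, let $k_t$ be the largest power of two not exceeding
$b-j$, and write $\phi\sim_t\psi$ when the two lists differ by a cyclic
rotation of the entries in places $j+1,\ldots,j+k_t$. If $j=b$, let $k_t=1$ and
let $\sim_t$ be equality. Each class of $\sim_t$ has $k_t$ members. They share
their $j$th entry and, if $j<b$, have different $(j+1)$st entries.

Give $\R^{d_0}$ an orthonormal basis $e_{t,\phi}$, where $0\le t\le N$ and
$\phi\in\mathfrak S_b$. A \emph{gate} is a pair $g=(t,O)$, where $O$ is a class
of $\sim_t$. Its label is $ab+\phi(j)$ for any $\phi\in O$. On the coordinates
$(e_{t-1,\phi})_{\phi\in O}$ and $(e_{t,\phi})_{\phi\in O}$, define
\[
 Q_g=\frac1{\sqrt{k_t}+3}\begin{pmatrix}I&H^\top\\H&I\end{pmatrix}\succeq0,
\]
where $H$ is an orthogonal matrix with entries $\pm k_t^{-1/2}$, for example a
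normalized Sylvester matrix. Extend $Q_g$ by zero. For $i\le N$, let $A_i$ be
the sum of $Q_g$ over the gates with label $i$. For $N<i\le n$, let $A_i=I/N$.

\emph{All words.} Consider the seminorms
$F_r(z)=\sum_{g_1,\ldots,g_r}\norm{Q_{g_r}\cdots Q_{g_1}z}$.
We claim that $F_r(z)\le1/2$ whenever $z$ is a column of some $Q_g$. Let
$g=(t,O)$ and $k=k_t$. For $r=0$, we have $\norm z\le\sqrt2/(\sqrt k+3)\le1/2$.
For the inductive step, note that
\[
 Q_gz=\frac2{\sqrt k+3}\,z,\qquad
 \sum_e|\langle z,e\rangle|\le\frac{\sqrt k+1}{\sqrt k+3},
\]
where $e$ runs over the basis. Each basis vector lies in the support of at most
two gates, so each one occurring in $z$ belongs to at most one gate $g'\ne g$.
Therefore
\[
 F_{r+1}(z)\le F_r(Q_gz)+\sum_e|\langle z,e\rangle|\sum_{g'\ne g}F_r(Q_{g'}e)
 \le\frac12\cdot\frac{2+(\sqrt k+1)}{\sqrt k+3}=\frac12.
\]
This proves the claim. It follows that $F_r(e)\le1$ for every basis vector $e$
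and every $r\ge0$. The trace norm is at most the sum of the column norms, so
\begin{equation}
 \sum_{w\in[N]^r}\norm{A_w}_*\le d_0\qquad(r\ge0).
 \label{eq:allwords}
\end{equation}

\emph{Permutations.} Fix $\phi_0$. A \emph{trajectory} is a sequence
$\phi_0\sim_1\phi_1\sim_2\cdots\sim_N\phi_N$, and there are $\prod_tk_t$ of
them. Its labels are $i_t=ab+\phi_t(j)$ for $t=ab+j$. Place $j$ is not changed
from time $ab+j$ to the end of that block of $b$ times. The labels of a block
are thus the entries of its final list, shifted by $ab$, and
$(i_1,\ldots,i_N)$ is a permutation of $[N]$.

The labels determine the trajectory. Indeed, suppose $\phi_{t-1}$ is known. If
$j=b$, then $\phi_t=\phi_{t-1}$. If $j<b$, then $\phi_t$ is determined by
$\phi_t(j+1)=\phi_{t+1}(j+1)=i_{t+1}-ab$.

Each $A_i$ changes the time index of a basis vector by at most one. In the
expansion of $e_{N,\phi_N}^\top A_{i_N}\cdots A_{i_1}e_{0,\phi_0}$, a nonzero
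term must therefore advance at every step, and so comes from a trajectory with
these labels. There is exactly one such term, and its absolute value is
$\prod_tk_t^{-1/2}/(\sqrt{k_t}+3)$. Summing over trajectories gives
\begin{equation}
 \sum_{\sigma\in\mathfrak S_N}\norm{A_\sigma}
 \ge\prod_{t=1}^N\frac{\sqrt{k_t}}{\sqrt{k_t}+3}
 \ge\exp\Bigl(-3\sum_{t=1}^Nk_t^{-1/2}\Bigr)\ge e^{-9N/\sqrt b},
 \label{eq:perms}
\end{equation}
because each block contributes at most
$1+\sum_{i=1}^{b-1}\sqrt{2/i}\le3\sqrt b$ to the sum.

\emph{The ratio.} Pad the matrices with zeros to dimension $d$, and use the
norm $\UN$. By~\eqref{eq:norms} and~\eqref{eq:allwords}, the mean with
replacement is at most
\[
 \frac1{n^n}\sum_{r=0}^n\binom nr\Bigl(\frac{n-N}N\Bigr)^{n-r}d_0=d_0N^{-n}.
\]
By~\eqref{eq:norms} and~\eqref{eq:perms}, the mean without replacement is at
least $N^{-(n-N)}e^{-9N/\sqrt b}/N!$. Dividing proves the theorem.
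\end{proof}

\section{A critical dimension scale}
\label{sec:critical}

We now show that linear dimension is necessary. A matrix family defines a
random process on the labels, and the ratio $R_{n,n}$ can be small only if this
process avoids repetitions much better than independent sampling does. In
sublinear dimension, it has too few transition laws available to do so.

\subsection{The cone generated by a family of seminorms}

Call a seminorm \emph{polyhedral} if it is the support function of an
origin-symmetric polytope. The next lemma adapts the argument of Reis and
Rothvoss~\cite[Theorem~17]{reis} from segments to polytopes. The volume
estimate it uses is classical; compare Matheron~\cite{matheron}. We include the
full proof.

\begin{lemma}
\label{lem:signs}
Let $h_1,\ldots,h_k$ be polyhedral seminorms on $\R^d$, let
$\zeta_1,\ldots,\zeta_k$ be independent uniform signs, and let $\delta>0$. With
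probability at least $(1+1/\delta)^{-d}$, we have
$\sum_i\zeta_ih_i\le\delta\sum_ih_i$ on all of $\R^d$.
\end{lemma}

\begin{proof}
For polytopes $P$ and $Z\ni0$, let $P\ominus Z=\{x:x+Z\subseteq P\}$. We first
show that
\begin{equation}
 \vol(P+Z)+\vol(P\ominus Z)\ge2\vol(P).
 \label{eq:volume}
\end{equation}
We may assume that $P$ has interior. For each facet $F$, with outer unit normal
$u_F$, choose $z_F\in Z$ maximizing $\langle\cdot,u_F\rangle$, and let
$\eta_F\ge0$ be the maximum. Put $V=\sum_F\eta_F\vol_{d-1}(F)$.

If $x\in P\setminus(P\ominus Z)$, take the largest $r\in[0,1)$ with
$x+rZ\subseteq P$. Then $x+rz_F\in F$ for some $F$. The prisms $F-[0,1]z_F$
thus cover $P\setminus(P\ominus Z)$, and $\vol(P\ominus Z)\ge\vol(P)-V$.

The prisms $\operatorname{relint}F+(0,1]z_F$ with $\eta_F>0$ lie in
$(P+Z)\setminus P$. They are disjoint: if $f+rz_F=f'+r'z_{F'}$ with $F\ne F'$,
then pairing with $u_F$ gives $r<r'$, while pairing with $u_{F'}$ gives $r'<r$.
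Hence $\vol(P+Z)\ge\vol(P)+V$, which proves~\eqref{eq:volume}.

Now let $Z_i$ have support function $h_i$, and put $Z=\sum_iZ_i$. The case
$Z=\{0\}$ is trivial. Otherwise, passing to the span of $Z$, we may assume that
$Z$ has interior. Set $P_0=\delta Z$. Let $P_i=P_{i-1}\ominus Z_i$ if
$\zeta_i=1$, and $P_i=P_{i-1}+Z_i$ if $\zeta_i=-1$. By~\eqref{eq:volume},
$\mathbb E\vol(P_k)\ge\delta^d\vol(Z)$. Since $P_k\subseteq(1+\delta)Z$, the set
$P_k$ is nonempty with probability at least $(1+1/\delta)^{-d}$. In that case it
is symmetric and convex, so its support function is nonnegative. By
construction, this support function is at most
$\delta\sum_ih_i-\sum_i\zeta_ih_i$.
\end{proof}

A set $\mathcal F\subseteq[-1,1]^n$ \emph{$\eta$-shatters} $J\subseteq[n]$ if
there are levels $(y_i)_{i\in J}$ such that, for every $\zeta\in\{\pm1\}^J$,
some $f\in\mathcal F$ satisfies $\zeta_i(f_i-y_i)\ge\eta$ for all $i\in J$. Let
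$\vc(\mathcal F,\eta)$ be the largest size of such a set $J$. Mendelson and
Vershynin~\cite[Theorem~1]{mv} proved that there are absolute constants $K,c>0$
such that, for $0<\tau<1$, the set $\mathcal F$ has a Euclidean
$\tau\sqrt n$-net of cardinality at most
\begin{equation}
 (2/\tau)^{K\vc(\mathcal F,c\tau)}.
 \label{eq:mv}
\end{equation}

\begin{lemma}
\label{lem:net}
Let $h_1,\ldots,h_n$ be polyhedral seminorms on $\R^d$, and let $\mathcal L$ be
the convex cone generated by the vectors $(h_1(x),\ldots,h_n(x))$. For
$0<\tau<1$, the set
$\mathcal F=\{(\min(L_i,1))_{i\le n}:L\in\mathcal L\}$ has a
$\tau\sqrt n$-net in $[0,1]^n$ of cardinality at most
$\exp(Kd\tau^{-2}\log^2(2/\tau))$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal F$ $\eta$-shatters a nonempty set $J$. The levels satisfy
$\eta\le y_i\le1-\eta$. Hence, for each $\zeta$, some $L\in\mathcal L$ has
$\zeta_i(L_i-y_i)\ge\eta$ for all $i\in J$. Take $\delta=\eta/4\le1/4$. If
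$\zeta$ satisfies the conclusion of Lemma~\ref{lem:signs} for $(h_i)_{i\in J}$,
then $\sum_J\zeta_iL_i\le\delta\sum_JL_i$, and so
\[
 \sum_J\zeta_iy_i\le\delta\sum_JL_i-\sum_J|L_i-y_i|
 \le\delta|J|-(1-\delta)\sum_J|L_i-y_i|\le-\frac{\eta|J|}2.
\]
By Hoeffding's inequality, this has probability at most $e^{-\eta^2|J|/8}$.
Comparison with Lemma~\ref{lem:signs} gives
$|J|\le8d\eta^{-2}\log(1+4/\eta)$. Now apply~\eqref{eq:mv}.
\end{proof}

\subsection{Repetitions in sublinear dimension}

\begin{proposition}
\label{prop:collision}
Let $h_1,\ldots,h_n$ be seminorms on $\R^d$, where $1\le d\le n$. Let
$I_1,\ldots,I_n$ be random labels. Suppose that, given any history, the law of
the next label is proportional to $(h_i(x))_{i\le n}$ for some $x$ determined
by that history. Then
\[
 \mathbb P(I_1,\ldots,I_n\text{ are distinct})
 \le\exp\bigl(-n+Kn(d/n)^{1/7}\bigr).
\]
\end{proposition}

\begin{proof}
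Put $\varepsilon=(d/n)^{1/6}$. By enlarging $K$, we may assume that
$\varepsilon\le1/10$. Only finitely many points $x$ occur. Replacing each $h_i$
by the maximum of the absolute values of supporting linear functionals at these
points, we may also assume that it is polyhedral.

We realize the process by soft local times~\cite{pt}. Attach to each label an
independent unit-rate Poisson process on $[0,\infty)$, and start with
$L=0\in\R^n$. When the next label should have law $p$, move $L$ with velocity
$p$ until some coordinate $L_i$ reaches a new point of process $i$, and output
$i$. By memorylessness, given the past, the output has law $p$ and the step
lasts a standard exponential time. After $n$ steps, $L$ lies in the cone
$\mathcal L$, and $\sum_iL_i$ is a sum of $n$ independent standard
exponentials. Chernoff's bound gives
\[
 \mathbb P\Bigl(\sum_iL_i>4n\Bigr)\le(4e^{-3})^n\le e^{-n}.
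\]

Apply Lemma~\ref{lem:net} with $\tau=\varepsilon^{5/2}$, and rescale by
$1/\varepsilon$. Since $d\varepsilon^{-5}=\varepsilon n$, we obtain a
deterministic set $\mathcal Y\subseteq[0,1/\varepsilon]^n$ with
$\log|\mathcal Y|\le K\varepsilon n\log^2(1/\varepsilon)$ such that some
$y\in\mathcal Y$ satisfies
\[
 \sum_i\bigl(\min(L_i,1/\varepsilon)-y_i\bigr)^2\le\varepsilon^3n.
\]
At most $\varepsilon n$ summands exceed $\varepsilon^2$. If $\sum_iL_i\le4n$,
then at most $4\varepsilon n$ coordinates exceed $1/\varepsilon$. In that case
$|L_i-y_i|\le\varepsilon$ for all but $5\varepsilon n$ indices.

If the labels are distinct, process $i$ has exactly one point in $[0,L_i]$.
When also $|L_i-y_i|\le\varepsilon$, it has exactly one point in $[0,y_i]$ or a
point within $\varepsilon$ of $y_i$. For fixed $y$, these last events are
independent over $i$, and each has probability at most
$y_ie^{-y_i}+2\varepsilon\le e^{-1}+2\varepsilon$. By a union bound, the
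probability of distinct labels is at most
\[
 e^{-n}+|\mathcal Y|\binom n{\lfloor5\varepsilon n\rfloor}
 (e^{-1}+2\varepsilon)^{(1-5\varepsilon)n}
 \le\exp\bigl(-n+K\varepsilon n\log^2(1/\varepsilon)\bigr).
\]
Finally, $\varepsilon\log^2(1/\varepsilon)\le K\varepsilon^{6/7}$.
\end{proof}

\begin{theorem}[Lower bound in a given dimension]
\label{thm:dimension}
For $d\le n$ and every unitarily invariant norm $\UN$ on $\R^{d\times d}$,
\[
 \C_n(\UN)\ge\exp\bigl(-Kn(d/n)^{1/7}\bigr).
\]
\end{theorem}

\begin{proof}
Consider first the operator norm. Scale the family so that
$\sum_{w\in[n]^n}\norm{A_w}=1$. Following a standard device for joint spectral
radii, define the norm
\[
 |x|=\sum_{r=0}^{n-1}\ \sum_{w\in[n]^r}\norm{A_wx}.
\]
It satisfies
$\sum_i|A_ix|=|x|-\norm x+\sum_{w\in[n]^n}\norm{A_wx}\le|x|$.
Let $\eta$ be the bound in Proposition~\ref{prop:collision}. We claim that
\begin{equation}
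 \sum_{\sigma\in\mathfrak S_n}|A_\sigma x|\le\eta|x|\qquad(x\in\R^d).
 \label{eq:contract}
\end{equation}
This is trivial if all $A_ix$ vanish. Otherwise set $x_0=x$, draw $I_t=i$ with
probability proportional to $|A_ix_{t-1}|$, and put $x_t=A_{I_t}x_{t-1}$. The
process is well defined, since $A_iz\ne0$ implies $A_i^2z\ne0$. Each transition
probability is at least $|A_ix_{t-1}|/|x_{t-1}|$. A sequence
$(i_1,\ldots,i_n)$ therefore has probability at least
$|A_{i_n}\cdots A_{i_1}x|/|x|$. Proposition~\ref{prop:collision}, applied to
$h_i(z)=|A_iz|$, proves~\eqref{eq:contract}.

By John's theorem, some invertible matrix $S$ satisfies
$\norm{Sx}\le|x|\le\sqrt d\,\norm{Sx}$ for all $x$.
Applying~\eqref{eq:contract} to the $d$ columns of $S^{-1}$ gives
$\sum_\sigma\norm{SA_\sigma S^{-1}}\le d^{3/2}\eta$. Since
$\norm{A_\sigma}^2$ is the spectral radius of $A_\sigma A_\sigma^\top$,
\[
 \norm{A_\sigma}^2\le\norm{SA_\sigma S^{-1}}\,\norm{SA_\sigma^\top S^{-1}}.
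\]
Transposition permutes the products $A_\sigma$, so the Cauchy--Schwarz
inequality gives $\sum_\sigma\norm{A_\sigma}\le d^{3/2}\eta$. Thus
\[
 R_{n,n}(A)=\frac{n!}{n^n}\Bigl(\sum_\sigma\norm{A_\sigma}\Bigr)^{-1}
 \ge\frac{e^{-n}}{d^{3/2}\eta}.
\]
By~\eqref{eq:norms}, passing to $\UN$ costs at most another factor $d$. The
powers of $d$ are absorbed into $K$, because $\log d\le d\le n(d/n)^{1/7}$.
\end{proof}

\begin{corollary}[The dimension threshold]
\label{cor:threshold}
Let $\UN_n$ be any unitarily invariant norm on $\R^{d_n\times d_n}$.
\begin{enumerate}
\item[(a)] If $d_n/n\to\infty$, then $n^{-1}\log\C_n(\UN_n)\to-1$.
\item[(b)] We have $n^{-1}\log\C_n(\UN_n)\to0$ if and only if $d_n/n\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), fix $b$ and apply Theorem~\ref{thm:shuffle} with
$N=b\lfloor n/b\rfloor$. The upper limit is at most $-1+9/\sqrt b$. Let
$b\to\infty$, and use $\C_n(\UN_n)\ge n!/n^n\ge e^{-n}$.

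For (b), sufficiency follows from Theorem~\ref{thm:dimension} and
$\C_n(\UN_n)\le1$. Conversely, suppose that $d_n\ge cn$ along a subsequence, for
some $c>0$. With $b=100$, we can choose $N\ge c'n$ in
Theorem~\ref{thm:shuffle} for some $c'>0$ and all large $n$ in that
subsequence. Along it, the upper limit is at most $-c'/10$.
\end{proof}

\section{Discussion}

In the operator norm, repeated words can be made to contribute only a bounded
multiple of what the distinct words contribute. When $s$ is large, the leading
part of their contribution comes from the two patterns that double an end
factor. The excess $e^{\Theta(\sqrt n)}$ in the earlier bound is a feature of
projections. Factorial dimension is likewise unnecessary for the exponential
rate, which is reached in any superlinear dimension and in every unitarily
invariant norm, including the trace norm.

We have not determined the exact value of $\C_{n,m}$, or whether
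$\C_{n,n}/p_{n,n}$ converges. The constant in Theorem~\ref{thm:upper} is very
large and has not been optimized, and the true order of the term following
$2/s$ lies between $s^{-3/2}$ and $s^{-4/3}$. It also remains to find the
exponential rate when $d/n$ tends to a positive constant, and the true size of
the failure in fixed dimension.

\end{document}
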